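# Turning the Active Subspace: The Worst Case of Sparse Embeddings for Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse random embeddings scale Bayesian optimization to many parameters when the objective has a low-dimensional active subspace. Their known "worst-case success probability" is, however, a worst case only over axis-aligned subspaces. We ask what the worst case is over all orientations. For the BAxUS embedding of $d$ target dimensions into $D\ge 6d$ input dimensions, the answer changes abruptly at an explicit radius $\kappa\approx\sqrt{2d/(\pi D)}$. If the optimum is closer than $\kappa$ to the center of the box in the maximum norm, no orientation is asymptotically worse than the axis-aligned one. Beyond $\kappa$, the worst-case probability is exponentially small. Without the box, we prove that the axis-aligned formula is *exactly* the worst case for all large $d$ if and only if the effective dimensionality is at least three, and we find all worst subspaces. For HeSBO, that is, for CountSketch, the exact formula holds for every $d$.

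## 1 Introduction

Tuning a controller, a chemical process, or a learning system often means optimizing an expensive function of hundreds of parameters. A common hope is that the function varies only along a few directions, so that a random low-dimensional subspace contains an optimum [2, 3, 4].

Papenmeier, Nardi, and Poloczek [1] build their algorithm BAxUS on embeddings that distribute the input dimensions evenly over $d$ bins. They compute a worst-case success probability $p_B$ and show that no sparse embedding improves on it. Their problem statement allows any active subspace, but $p_B$ is the probability that $d_e$ active *coordinates* fall into different bins. If the active directions mix coordinates, two new things can go wrong: random signs can cancel a direction, and the bounded target space can be too short to reach the optimum.

In this work, we determine when these effects matter. Our contributions are as follows.

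1. We locate a sharp threshold $\kappa$ for the distance of the optimum from the center. Below it, every active subspace has success probability at least $p_B-o(1)$. Above it, the worst case is $e^{-\Omega(d)}$.
2. Without bounds, we show that $p_B$ is the exact minimum over all subspaces for $d_e\ge3$ and large $d$. We prove the same for HeSBO's formula with no condition on $d$.
3. We show that, as $d$ and $D/d$ grow, BAxUS is optimal among sparse embeddings for arbitrary orientations. No linear embedding enlarges its radius by more than a factor $\sqrt{\pi/2}$.

Section 2 reviews earlier work, Section 3 states the results, Section 4 tests their hypotheses on examples, and Section 5 concludes.

## 2 Background

We minimize $f(x)=g(Tx)$ over $\mathcal X=[-1,1]^D$, where $T\in\mathbb R^{d_e\times D}$ has rank $d_e$. The row space $U$ of $T$ is the *active subspace*. It is *axis-aligned* if it is spanned by standard unit vectors $e_i$. An embedding $S\in\mathbb R^{d\times D}$ restricts the search to $S^\top\mathcal Y$, where $\mathcal Y=[-1,1]^d$.

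**Sparse embeddings.** A sparse embedding has one nonzero entry $s_i=\pm1$ in each column $i$. The supports of its rows are the *bins*. HeSBO [3] draws all bins and signs independently. BAxUS [1] draws independent signs and a uniformly random partition whose bin sizes $\beta_1,\dots,\beta_d$ equal $\beta_{\rm small}=\lfloor D/d\rfloor$ or $\beta_{\rm large}=\lceil D/d\rceil$. The event $Y^*$ that $d_e$ given coordinates lie in different bins has probability [4, 1]

$$p_H=\prod_{j<d_e}\Big(1-\frac jd\Big),\qquad p_B=\binom D{d_e}^{-1}\sum_{|J|=d_e}\ \prod_{b\in J}\beta_b ,$$

respectively. No other bin sizes give a larger value than $p_B$ [1, Corollary 2].

**Gaussian embeddings.** Without bounds, a Gaussian embedding with $d\ge d_e$ succeeds almost surely [2, 5]. With bounds, Cartis, Massart, and Otemissov [6] prove a positive success probability for general orientations and an algebraic rate in $D$ for the axis-aligned case. Letham et al. [4] estimate such probabilities by simulation.

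**Sketching.** The HeSBO matrix is CountSketch, which Clarkson and Woodruff [7] showed to be a subspace embedding. The best general bound we know for its probability of being injective on $U$ is $1-(d_e^2+d_e)/d$ [8, 9]. This is vacuous for $d\le d_e^2$. Axis-aligned subspaces are standard hard instances [10, 15]. Smaller $d$ suffices for incoherent subspaces [11] or with several nonzeros per column [12, 13, 14]. These results concern Euclidean norms and orders of magnitude. The box leads instead to the $\ell_1$ norm, where the known bounds for sparse sketches lose factors that grow with $d_e$ [16]. To our knowledge, neither the exact worst case nor the radius has been determined before.

## 3 The worst case over all active subspaces

All proofs are in Appendix A.

### 3.1 Success for an arbitrary orientation

**Definition 1 (Success at radius $\lambda$).** For $0<\lambda\le1$, let $Y_\lambda(T)$ be the event $\lambda T\mathcal X\subseteq TS^\top\mathcal Y$. Let $Y_0(T)$ be the event that $TS^\top$ has rank $d_e$. For the BAxUS embedding, put $p_\lambda=\min_T\Pr(Y_\lambda(T))$.

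Thus $Y_\lambda(T)$ says that every objective $g(Tx)$ with a minimizer in $[-\lambda,\lambda]^D$ also has one in $S^\top\mathcal Y$. The event $Y_0(T)$ is the corresponding criterion without bounds. If $U$ is axis-aligned, all these events equal $Y^*$, so $p_\lambda\le p_B$.

Comparing support functions gives

$$Y_\lambda(T)\iff \|Su\|_1\ge\lambda\|u\|_1\ \text{ for all }u\in U, \tag{1}$$

while $Y_0(T)$ says that $S$ is injective on $U$.

### 3.2 The critical radius

**Definition 2 (Critical radius).** Let $\kappa_n=\frac1n\mathbb E|s_1+\dots+s_n|=4^{-m}\binom{2m}m$, where $m=\lfloor n/2\rfloor$. The critical radius of the BAxUS embedding is
$$\kappa=\frac1D\sum_b\beta_b\,\kappa_{\beta_b}.$$

Wallis' inequalities give

$$\frac2{\pi(n+1)}\le\kappa_n^2\le\frac2{\pi(n-1/2)}, \tag{2}$$

so $\kappa\sim\sqrt{2d/(\pi D)}$ as $D/d\to\infty$.

**Theorem 1 (Sharp threshold).** For every $\varepsilon\in(0,1)$ there is $d_\varepsilon$ such that the following holds whenever $D\ge2d$ and $1\le d_e\le d$.

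(a) If $d\ge d_\varepsilon$ and $\lambda\le(1-\varepsilon)\min\{\kappa,1/3\}$, then $p_B-\varepsilon\le p_\lambda\le p_B$.

(b) If $\lambda\ge(1+\varepsilon)\kappa$, then $p_\lambda\le e^{-\varepsilon^2d/4}$.

For $D\ge6d$ we have $\kappa\le5/16<1/3$, so the two parts meet at $\kappa$. For instance, $D=1000$ and $d=100$ give $\kappa\approx0.246$. Combining a Euclidean subspace embedding with a comparison of norms in (1) gives only a radius of order $1/\sqrt D$, which is smaller by a factor $\sqrt d$.

The proof separates heavy from light coordinates, as in [7]. Requiring that no heavy coordinates collide would lose too much probability. We show instead that all collisions outside a core of roughly $d_e$ coordinates are typically harmless.

### 3.3 The exact worst case without bounds

Let $A_k$ be the space of vectors that are supported on the first $k+1$ coordinates and sum to zero.

**Theorem 2 (Exact worst case of BAxUS).** Let $D\ge2d$ and $1\le d_e\le d$.

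(a) For every $d$, we have $p_0\ge(1-6d_e/d)\,p_B$.

(b) There is an absolute constant $d_0$ such that $p_0=p_B$ whenever $d\ge d_0$ and $d_e\ge3$. The minimizers are exactly the axis-aligned subspaces and, if $d_e=3$, the images of $A_3$ under signed permutations of the coordinates.

Part (b) covers the whole range up to $d_e=d$, where $p_B$ is exponentially small.

**Theorem 3 (Exact worst case of HeSBO).** For the HeSBO embedding and all $d,D\ge d_e\ge3$, we have $\min_T\Pr(Y_0(T))=p_H$.

For $d_e=20$ and $d=400$, the bound of [8, 9] is negative. Theorem 3 gives a probability above $0.61$ for every subspace.

### 3.4 Optimality and nested subspaces

**Theorem 4 (Limits of linear embeddings).** Let $\mathcal K\subseteq\mathcal X$ be a random search domain, let $\varepsilon>0$, and put $p=\inf_T\Pr(\lambda T\mathcal X\subseteq T\mathcal K)$.

(a) If $\mathcal K=S^\top\mathcal Y$ for a random real matrix $S$ and $\lambda\ge(1+\varepsilon)\sqrt{2d(D+d)/\pi}\,/D$, then $p\le e^{-\varepsilon^2d/\pi}$.

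(b) If $\mathcal K=V\cap\mathcal X$ for a random $d$-dimensional linear subspace $V$ and $\lambda\ge(1+\varepsilon)\sqrt{d/D}$, then $p\le1/(2\varepsilon^2d)$.

Part (b) includes the polytope domains of [4].

**Corollary 1.** Suppose that $d\to\infty$, $D/d\to\infty$, $d_e^2/d\to\alpha<\infty$, and $\lambda^2D/d\to\theta$. Then

$$p_\lambda\to\begin{cases}e^{-\alpha/2}&\text{if }\theta<2/\pi,\\ 0&\text{if }\theta>2/\pi.\end{cases}$$

In both cases, no random sparse embedding has an asymptotically larger worst-case probability.

The splitting rule of [1] enlarges $S^\top\mathcal Y$, and it yields another BAxUS embedding as long as all bins can be split fully. Corollary 1 therefore also tells us when the nested family first succeeds. In its regime, a worst-case probability $p\in(0,1)$ is reached once the target dimensionality passes

$$(1+o(1))\max\Big\{\frac{d_e^2}{2\log(1/p)},\ \frac\pi2\lambda^2D\Big\}.$$

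## 4 Examples

**Three effective dimensions are needed.** A sparse $S$ is injective on $A_k$ if and only if its first $k+1$ columns are affinely independent. This means that they lie in different bins, or that exactly one pair shares a bin and has opposite signs. Let $\nu$ be the probability that a given pair is the only collision among these columns, and let $\nu_0$ be the probability of no collision. Then $A_k$ succeeds with probability $\nu_0+\frac12\binom{k+1}2\nu$, while $\Pr(Y^*)=\nu_0+k\nu$ for $d_e=k$. For both BAxUS and HeSBO,

$$\Pr(S\text{ is injective on }A_k)-\Pr(Y^*)=\frac{k(k-3)}4\,\nu. \tag{3}$$

So Theorems 2(b) and 3 fail for $d_e\in\{1,2\}$, and $A_3$ ties with the axis-aligned subspaces.

**BAxUS needs a condition on $d$.** Let $D=6$, $d=3$, and $U=\operatorname{span}(e_1+e_2,\,e_3+e_4,\,e_5+e_6)$. Reveal the bins one at a time. A bin that coincides with one of the pairs causes failure with probability $1/2$. Any other bin merges two pairs into one. Hence $\Pr(Y_0)=\frac9{10}\cdot\frac56\cdot\frac12=\frac38$, which is below $p_B=\frac25$.

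**The constant $1/3$ cannot be raised.** Let $U$ be spanned by $2d_e/3$ vectors $e_l$ and $d_e/3$ vectors $e_i+e_j$, all with disjoint supports. If $l$ and $i$ share a bin, one of the vectors $u=\pm e_l+e_i+e_j$ has $\|Su\|_1=\|u\|_1/3$. For $\lambda>1/3$, success thus forbids about $\frac23d_e^2$ collisions, compared with $\frac12d_e^2$ for $Y^*$. If $d$ divides $D\geq 2d$ and $d_e=\Theta(\sqrt d)$, placing the coordinates one at a time gives $p_\lambda\le p_B^{4/3}+o(1)$.

## 5 Discussion

The formula $p_B$ governs every orientation of the active subspace, provided that the optimum lies within the critical radius. At a fixed radius, however, every linear embedding needs $d=\Omega(D)$ in the worst case, even for $d_e=1$. This supports the decision in [1] to let the target dimensionality grow all the way to $D$.

Our results concern whether the target space contains an optimum, and they do not bound the cost of finding it. The constants $d_\varepsilon$ and $d_0$ that the proofs yield are very large. We do not treat $D<2d$, and we leave $p_\lambda$ undetermined for $1/3\le\lambda<\kappa$, a range that is empty for $D\ge6d$.

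## A Proofs

### A.1 Preliminaries

Write $k=d_e$, and let $p(j)$ be the value of $p_B$ for $j$ coordinates. The vector $u_A$ agrees with $u$ on $A$ and vanishes elsewhere. We regard bin $b$ as $\beta_b$ slots, which are filled by a uniformly random bijection.

Suppose $D\ge2d$. Then $D<d(\beta_{\rm small}+1)$ and $D-d=\sum_b(\beta_b-1)\ge d(\beta_{\rm large}-1)/2$. For every bin $b$ and $0\le j\le d$, it follows that

$$\frac1{3d}\le\frac{\beta_b-1}{D-j}\le\frac2d. \tag{4}$$

Placing one more coordinate therefore gives

$$\Big(1-\frac{2j}d\Big)p(j)\le p(j+1)\le\Big(1-\frac j{3d}\Big)p(j). \tag{5}$$

A given pair of coordinates shares a bin with probability $c\in[\frac1{3d},\frac2d]$. Two different given pairs both do so with probability $O(d^{-2})$.

We use four known facts, in which the $\epsilon_i$ are independent uniform signs.

**(F1)** For $a\in\mathbb R^n$, we have $\mathbb E|\sum\epsilon_ia_i|\ge\max\{\kappa_n\|a\|_1,\|a\|_2/\sqrt2\}$. The first bound follows from convexity by averaging over permutations of $(|a_i|)$. The second is from [21].

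**(F2)** For Euclidean vectors $z_i$ and $r\ge2$, we have $(\mathbb E\|\sum\epsilon_iz_i\|_2^r)^{1/r}\le\sqrt r\,(\sum\|z_i\|_2^2)^{1/2}$. This is the Khintchine–Kahane inequality.

**(F3)** For independent bounded random vectors $\xi_t$, a compact set $K$, and either choice of sign, symmetrization and contraction [22] give
$$\mathbb E\sup_{u\in K}\pm\sum_t\big(|\langle\xi_t,u\rangle|-\mathbb E|\langle\xi_t,u\rangle|\big)\le2\,\mathbb E\sup_{u\in K}\sum_t\epsilon_t\langle\xi_t,u\rangle .$$

**(F4)** For every $\tau>0$ there is a diagonal matrix $W$ with entries in $[0,1]$, at most $k/\tau$ of them different from $1$, such that the orthogonal projector $\Pi$ onto $WU$ satisfies $\Pi_{ii}\le\tau$ for all $i$ [17, Lemma 1].

### A.2 Proof of Theorem 1

For (b), choose $U$ containing the all-ones vector $\mathbf 1$. By (1), success requires $\|S\mathbf 1\|_1\ge\lambda D$. Given the bins, this norm has mean $\kappa D$, and flipping one sign changes it by at most $2$. The bounded differences inequality bounds the probability by $\exp(-\varepsilon^2\kappa^2D/2)$. By (F1) and convexity, $\kappa\ge\frac1D\sum_b\sqrt{\beta_b/2}$, but we can use a simpler bound. For $n\ge2$, (2) gives $\kappa_n^2\ge1/(2n-2)$ when $n\ge9$, and the same holds for $n=3,5,7$ by inspection. In general, the values $n\kappa_n$ are at least $\sqrt{n/2}$, and their linear interpolation stays above $\sqrt{x/2}$ for $x\ge2$. Indeed, it equals $x/2$ on $[2,3]$ and $3/2$ on $[3,4]$. On $[n,n+1]$ with $n\ge4$ it is at least $x\kappa_{n+1}$, where $\kappa_{n+1}^2\ge1/(2n)$ unless $n\in\{5,7\}$. In those two cases it is the constant $(n+1)\kappa_{n+1}\ge\sqrt{(n+1)/2}$. At $x=D/d$ the interpolation equals $\kappa D/d$, so $\kappa^2D\ge d/2$, which proves (b).

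For (a), only the lower bound needs proof. All asymptotics refer to $d\to\infty$ and are uniform in $D$, $k$, and $U$. The symbol $\tilde O$ hides powers of $\log d$. By (5), $p_B\le e^{-k(k-1)/(6d)}$, so we may assume $k\le\sqrt d\log d$.

Apply (F4) with $\tau=\log^{-2}d$. Let $H=\{i:W_{ii}\ne1\}$ be the *heavy* coordinates, and let $L$ be the remaining, *light* ones. Then $|H|=\tilde O(\sqrt d)$. By (1), part (a) follows from the next two lemmas.

**Lemma 1 (Light coordinates).** With probability $1-o(1)$, all $u\in U$ satisfy
$$\|Su\|_1\ge\|Su_H\|_1-o(1)\|u_H\|_1+(1-o(1))\,\kappa\|u_L\|_1 .$$

*Proof.* **A bound for sign sums.** This step adapts the projection argument of [18, 19]. Put $\ell(C)=\sum_{i\in C}\Pi_{ii}$. Call a partition $\mathcal C$ of the coordinates *admissible* if each of its cells has $\ell(C)\le8\tau$. Define
$$\|u\|_{\mathcal C}=\sum_{C\in\mathcal C}\|u_C\|_2,\qquad K_{\mathcal C}=\{u\in U:\|u\|_{\mathcal C}\le1\}.$$
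For $A\subseteq L$ and $u\in K_{\mathcal C}$,
$$\langle\epsilon_A,u\rangle=\langle\epsilon_A,Wu\rangle=\langle\Pi\epsilon_A,Wu\rangle\le\max_C\|(\Pi\epsilon_A)_C\|_2 .$$
We have $\mathbb E\|(\Pi\epsilon_A)_C\|_2^2\le\ell(C)$ and $\sum_C\ell(C)\le k$. For admissible $\mathcal C$, (F2) with $r=\log d$ gives

$$\mathbb E\sup_{u\in K_{\mathcal C}}\langle\epsilon_A,u\rangle\le\sqrt r\Big(\sum_C\ell(C)^{r/2}\Big)^{1/r}\le\sqrt{8\tau r}\,\Big(\frac k{8\tau}\Big)^{1/r}=o(1). \tag{6}$$

**The cells.** Condition on the slots of $H$, and call a bin heavy if it meets $H$. The unoccupied slots of a heavy bin form a *group* of size at most $\beta_{\rm small}$. Let $M=\lceil\log d\rceil$. For each heavy bin, mark $M-1$ further groups of the same size inside non-heavy bins, using each bin at most once. This is possible because $M|H|\le d$.

Now place the light coordinates. Let the cells of $\mathcal C$ be the singletons in $H$, the contents of each group, and the remaining contents of each bin. Every cell lies in one bin, and the light part of a bin consists of at most two cells.

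Unconditionally, a bin $B$ is a uniform sample of at most $2D/d$ coordinates. Comparison with sampling with replacement [23, Theorem 4] gives
$$\mathbb E\,d^{\,\ell(B)/(4\tau)}\le\exp\big(2kd^{1/4}/(d\tau)\big)\le2 .$$
Hence $\Pr(\ell(B)>8\tau)\le2d^{-2}$, and $\mathcal C$ is admissible with probability $1-o(1)$.

**Three uniform estimates.** Let $L'$ be the set of light coordinates in heavy bins. Let $N(u)$ be the expectation of $\|Su_L\|_1$ over the signs alone. Let $Q$ be the union of the bins of size $\beta_{\rm small}$, and put $\omega=|Q|/D$. We claim that, for some $\delta=o(1)$ and with probability $1-o(1)$, all $u\in U$ satisfy

$$\|Su_L\|_1\ge N(u)-\delta\|u\|_{\mathcal C},\qquad \|Su_{L'}\|_1\le\delta\|u\|_{\mathcal C},\qquad \|u_{L\cap Q}\|_1\ge\omega\|u_L\|_1-\delta\|u\|_1 . \tag{7}$$

Each estimate follows from (F3), (6), and Markov's inequality. In each case, $\sum_t\epsilon_t\xi_t$ is a uniform sign vector on a possibly random subset of $L$.

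- For the first, condition on all slots, and let $\xi_b$ be row $b$ of $S$ restricted to $L$.
- For the second, note that permuting the contents of the $M$ groups of a heavy bin preserves both $\mathcal C$ and the distribution of $S$. Condition on the placement up to these permutations. Each heavy bin then independently receives a uniformly chosen one of its $M$ cells. Let $\xi_b$ be the sign vector on that cell. The conditional mean of $\|Su_{L'}\|_1$ is at most $\|u\|_{\mathcal C}/M$.
- For the third, let $Q'$ contain each coordinate independently with probability $\max\{\omega-D^{-1/4},0\}$. By Chebyshev's inequality, $|Q'|\le\omega D$ with probability $1-o(1)$. Since $Q$ is uniform of size $\omega D$, we can couple the sets so that $Q'\subseteq Q$ on this event. Use the partition into singletons and $\xi_i=1_{\{i\in Q'\}}e_i$ for $i\in L$.

**Conclusion.** The triangle inequality in each heavy bin and (7) give
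$$\|Su\|_1\ge\|Su_H\|_1+\|Su_L\|_1-2\|Su_{L'}\|_1\ge\|Su_H\|_1+N(u)-3\delta\|u\|_{\mathcal C}.$$
Each bin has at most two light cells, so (F1) implies $\|u\|_{\mathcal C}\le\|u_H\|_1+2N(u)$.

Put $\Delta=\kappa_{\beta_{\rm small}}-\kappa_{\beta_{\rm large}}$. Then $0\le\Delta\le\kappa$ and $\kappa=\kappa_{\beta_{\rm large}}+\omega\Delta$. By (F1) and (7),
$$N(u)\ge\kappa_{\beta_{\rm large}}\|u_L\|_1+\Delta\|u_{L\cap Q}\|_1\ge\kappa\|u_L\|_1-\delta\kappa\|u\|_1 .$$
Combining these three inequalities proves the lemma. ∎

**Lemma 2 (Heavy coordinates).** With probability at least $p_B-o(1)$, all $u\in U$ satisfy $\|Su_H\|_1\ge(\frac13-o(1))\|u_H\|_1$.

*Proof.* Let $k'=k+\lceil\sqrt d/\log^2d\rceil$. By (5), $p(k')\ge p_B-2k'(k'-k)/d=p_B-o(1)$. If $|H|\le k'$, then $H$ has no collision with at least this probability, and we are done.

Otherwise, let $v_i$, $i\in H$, be the corresponding columns of $T$. We work in their span, which we may assume to be nonzero.

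**The core.** We use a regularized form of maximum-volume selection (see [20]). Let $\eta=d^{-1/10}$. Choose $J\subset H$ of size $k'$ to maximize the determinant of
$$\Sigma=\sum_{i\in J}v_iv_i^\top+\eta\sum_{i\in H}v_iv_i^\top,$$
and put $\gamma_{ij}=v_i^\top\Sigma^{-1}v_j$. Then $\gamma_{ii}\le1$ for $i\in J$, and $\sum_{i\in J}\gamma_{ii}\le k$. Exchanging $i\in J$ for $j\in H\setminus J$ multiplies the determinant by
$$(1-\gamma_{ii})(1+\gamma_{jj})+\gamma_{ij}^2\le1 .$$
Thus $|\gamma_{ij}|\le1$ for such pairs. Choosing $i$ with $\gamma_{ii}\le k/k'$ shows $\gamma_{jj}\le k/(k'-k)\le\log^3d$. By Cauchy–Schwarz, $|\gamma_{ij}|\le\log^3d$ for all $i,j\in H$.

The identities $v_j=\Sigma\Sigma^{-1}v_j$ and $\Sigma^{-1}=\Sigma^{-1}\Sigma\Sigma^{-1}$ give, for $j\in H$ and $u\in U$,

$$u_j=\sum_{i\in J}\gamma_{ij}u_i+\eta\sum_{i\in H}\gamma_{ij}u_i,\qquad \eta\sum_{i\in H}\gamma_{ij}^2\le\log^3d . \tag{8}$$

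**The collisions.** Join distinct $i,j\in H$ by an edge if $|\gamma_{ij}|>d^{-1/100}$. By (8), all degrees are $\tilde O(d^{0.12})$. So there are $\tilde O(d^{0.74})$ pairs at distance one or two.

Call $i\in H$ *crowded* if it shares its bin with another element of $H$. The expected number of crowded coordinates is at most $c|H|^2=\tilde O(1)$. Two given coordinates are both crowded with probability at most $c+O(|H|^2d^{-2})=\tilde O(1/d)$. Hence the following hold together with probability at least $p_B-o(1)$:

- the elements of $J$ lie in different bins;
- there are $\tilde O(1)$ crowded coordinates;
- no two crowded coordinates are at distance one or two.

Assume these events. Let $X$ be the set of crowded coordinates outside $J$, and let $F$ be the set of uncrowded coordinates in $H$. Each $i\in J$ has at most one neighbor in $X$, and it has none if it is crowded. Summing (8) over $j\in X$ yields
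$$\|u_X\|_1\le\|u_F\|_1+|X|\big(d^{-1/100}+\eta\log^3d\big)\|u_H\|_1=\|u_F\|_1+o(1)\|u_H\|_1 .$$
The elements of $H\setminus X$ lie in different bins, so $\|Su_H\|_1\ge\|u_H\|_1-2\|u_X\|_1$. Also $\|Su_H\|_1\ge\|u_F\|_1$. Adding twice the last inequality to the preceding one gives $3\|Su_H\|_1\ge(1-o(1))\|u_H\|_1$. ∎

### A.3 Proof of Theorem 2

Let $q(U)$ be the probability that $S$ is injective on $U$.

**Removing one bin.** Fix a coordinate $i$. Reveal its bin $B$ and the signs in $B$, and put $\phi(u)=\sum_{j\in B}s_ju_j$.

We call the outcome a *loss* if some nonzero $u\in U$ supported in $B$ has $\phi(u)=0$. Otherwise, deleting the coordinates in $B$ maps $U\cap\ker\phi$ bijectively onto a space $U'$. Then $S$ is injective on $U$ if and only if the remaining embedding is injective on $U'$. We speak of *progress* if $\dim U'=k-1$ and of a *stall* if $\dim U'=k$. The remaining embedding is a BAxUS embedding with $d-1$ bins, each of size at least two. We write $p'(j)$ for its values of $p(j)$.

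A *basis* is a set $I$ of $k$ linearly independent columns of $T$. For $j\in I$, let $u^j\in U$ be the vector that agrees with $e_j$ on $I$. Call $j$ *free* if $e_j\in U$. Free coordinates belong to every basis. If $j\in I$ is not free, fix $j^*\notin I$ with $u^j_{j^*}\ne0$. Replacing $j$ by $j^*$ gives another basis.

Suppose that $B\cap I=\{i\}$. Then every $u\in U$ supported in $B$ is a multiple of $u^i$, so $\phi(u^i)\ne0$ implies progress. Considering the sign $s_i$ gives:

**(O)** If $B$ meets some basis exactly in $i$, progress has conditional probability at least $1/2$. It is certain if $i$ is also free.

Fix a basis $I\ni i$, and condition on which bin contains $i$. Let $\beta$ be its size, and put
$$a=\Pr(B\cap I=\{i\})=\binom{D-k}{\beta-1}\Big/\binom{D-1}{\beta-1},\qquad t=\frac{\beta-1}{D-k}\in\Big[\frac1{3d},\frac2d\Big].$$
Averaging over the bin, and applying (5) to the remaining embedding, we get

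$$p(k)=\mathbb E\big[a\,p'(k-1)\big],\qquad p'(k)\ge\Big(1-\frac{2k}d\Big)p'(k-1). \tag{9}$$

If $i$ is chosen uniformly from $I$, then, conditionally on $B\cap I=\{i\}$,

$$\Pr(\text{loss})\le\frac t2,\qquad\Pr(\text{stall})\le\frac1{2k}. \tag{10}$$

Indeed, a loss requires that $i$ is not free, that $i^*\in B$, and that $\phi(u^i)=0$. A stall requires $s_iv_i=-\sum_{j\in B\setminus\{i\}}s_jv_j$, where the $v_j$ are the columns of $T$. The right side is independent of $(i,s_i)$, and the $2k$ possible left sides are distinct.

**Proof of (a).** We use induction on $d$. The claim is trivial if $k=0$ or $6k\ge d$. Otherwise, choose $i$ uniformly from $I$. By (9), (10), and the induction hypothesis, the success probability given $B\cap I=\{i\}$ is at least $p'(k-1)$ times
$$1-\frac t2-\frac1{2k}\cdot\frac{2k}d-\frac{6(k-1/2)}{d-1}\ \ge\ 1-\frac2d-\frac{6k-3}{d-1}\ \ge\ 1-\frac{6k}d .$$
The last inequality is equivalent to $6k\le d+2$. Now (9) completes the induction. ∎

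For (b), we treat small and large $k$ separately.

**Lemma 3 (Fixed $k$).** For each fixed $k\ge3$, the conclusion of Theorem 2(b) holds for all sufficiently large $d$, uniformly in $D\ge2d$.

*Proof.* Call the vectors $e_i\pm e_j$ with $i<j$ *roots*, and let $r(U)$ be the number of roots in $U$. We first show, uniformly in $U$, that

$$1-q(U)\le\frac c2\,r(U)+o(1/d). \tag{11}$$

Let $m=\lceil d^{1/10}\rceil$. Choose layers $I_1,\dots,I_m$, each a maximal linearly independent set among the columns of $T$ not chosen before. Let $F$ be their union, and let $U_0$ consist of the vectors of $U$ supported in $F$. By maximality, every $u\in U\setminus U_0$ has a nonzero entry in every layer.

Except with probability $O((mk)^4d^{-2})=o(1/d)$, at most one pair in $F$ shares a bin. Condition on such a placement and on the signs outside $F$. Reveal in turn the signs of $m-2$ layers that avoid the colliding pair. Let $V\subseteq U$ be the common kernel of the rows of $S$ that meet the revealed layers.

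If some $u$ lies in $V\setminus U_0$, the next layer contains a coordinate $i$ with $u_i\ne0$. The only unrevealed sign in its row is $s_i$, so $\dim V$ drops with probability at least $1/2$. Hence $U\cap\ker S\subseteq U_0$, except with probability at most $\Pr(\mathrm{Bin}(m-2,\frac12)<k)=o(1/d)$.

A nonzero vector in $U_0\cap\ker S$ is a multiple of a root on the colliding pair. A given root lies in $\ker S$ with probability $c/2$. This proves (11).

To count roots, view those in $U$ as edges on the coordinates. Suppose there are $h$ free coordinates. They carry $h(h-1)$ roots, and no root joins them to another coordinate. Any other pair carries at most one root. Any other component, with $n+1$ vertices, thus carries at most $\binom{n+1}2$ roots, and these span at least $n$ dimensions. Components have disjoint supports, so
$$r(U)\le h(h-1)+\binom{k-h+1}2 .$$

If $U$ is not axis-aligned, then $h\le k-1$. The bound is convex in $h$, with endpoint values $\binom{k+1}2$ and $(k-1)(k-2)+1$. It follows that $r(U)\le k(k-1)-1$, unless $k=3$, $h=0$, and there is one component with four vertices. In that case, a spanning tree shows that $U$ is a signed permutation of $A_3$, and (3) gives $q(U)=p_B$.

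In all other cases, compare (11) with Bonferroni's inequality $1-p_B\ge\binom k2c-O(d^{-2})$. Since $c\ge1/(3d)$, we obtain $q(U)>p_B$ for large $d$. ∎

Let $\rho(d,k)\le1$ be the infimum of $q(U)/p(k)$ over all $D\ge2d$ and all $k$-dimensional $U$. We set $\rho(d,k)=1$ if $k=0$ or $k>d$. By (O) and (9), $\rho(d,k)\ge\rho(d-1,k-1)/2$, so $\rho(d,k)\ge2^{-k}$.

**Lemma 4 (Large $k$).** Let $16\le k\le d$ and $\rho'=\min\{\rho(d-1,k-1),\rho(d-1,k)\}$. If $U$ is not axis-aligned, then
$$q(U)\ge\Big(1+\frac1{12d}\Big)\rho'\,p(k).$$

*Proof.* For $j\in I\setminus\{i\}$, the event $B\cap I=\{i,j\}$ has probability
$$a\,\frac{\beta-1}{D-k-\beta+2}\ge at .$$
Suppose that $j$ is not free. Given this event, $j^*\notin B$ with probability at least $1-t\ge1/2$. Then (O) applies to the basis with $j^*$ in place of $j$. So every such $j$ contributes at least $at/4$ to the probability of progress. These events are disjoint from each other and from $B\cap I=\{i\}$.

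*First case: there is a free coordinate.* Take it as $i$. Some $j\in I$ is not free, because $U$ is not axis-aligned. By (O), progress has probability at least $a(1+t/4)$.

*Second case: there is no free coordinate.* Choose $i$ uniformly from $I$. By (9) and (10), the success probability is at least $a\rho'p'(k-1)$ times
$$1-\frac t2-\frac1d+\frac{(k-1)t}4\ \ge\ 1+\frac t4,$$
where we used $1/d\le3t$ and $k\ge16$.

In both cases, $t/4\ge1/(12d)$, and averaging with (9) proves the claim. ∎

**Proof of (b).** Lemma 3 gives $d_1\ge15$ such that the conclusion holds for $3\le k\le15$ and $d\ge d_1$. Put $\rho_d=\min_{15\le k\le d}\rho(d,k)$. Then $\rho_{d_1}\ge2^{-d_1}$. For $d>d_1$, Lemma 4 gives
$$\rho_d\ge\min\Big\{1,\Big(1+\frac1{12d}\Big)\rho_{d-1}\Big\}.$$
The product of the factors $1+1/(12d)$ diverges, so $\rho_d=1$ for all large $d$. Applying Lemma 4 once more shows $q(U)>p_B$ whenever $k\ge16$ and $U$ is not axis-aligned. ∎

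### A.4 Proof of Theorem 3

Relabel the coordinates so that $I=\{1,\dots,k\}$ is a basis, and condition on the other columns of $S$. Then $Su^j=m_j+\xi_j$, where the $m_j$ are fixed and the $\xi_j$ are independent and uniform on the $2d$ points $\pm e_b$. We need these $k$ vectors to be linearly independent.

An affine subspace of dimension $r$ contains at most $2r$ of the points $\pm e_b$ if it passes through the origin. Otherwise it contains no opposite pair, and hence at most $r+1$ of them. So, given $r\ge1$ independent vectors, the next one lies in their span with probability at most $r/d$.

If some $m_j$ is not of the form $\pm e_b$, then $Su^j$ is never zero. Starting with this vector gives the lower bound $p_H$.

Otherwise, after changing signs, $m_j=e_{b_j}$ for all $j$. It suffices to show that the first three vectors are independent with probability at least $(1-\frac1d)(1-\frac2d)$.

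If $b_1=b_2=b_3$, this event says that $-e_{b_1},\xi_1,\xi_2,\xi_3$ are affinely independent. By symmetry and (3), it has exactly the required probability.

In the remaining case we may assume $b_3\notin\{b_1,b_2\}$. The first two vectors are independent with probability at least $(1-\frac1{2d})(1-\frac1d)$. With probability at least $(1-\frac3{2d})(1-\frac2d)$, they are independent and both vanish in coordinate $b_3$. On that event, the third vector lies in their span only if $\xi_3=-e_{b_3}$, which improves the bound $2/d$ by $3/(2d)$. The probability of independence is therefore at least
$$\Big(1-\frac2d\Big)\Big[\Big(1-\frac1{2d}\Big)\Big(1-\frac1d\Big)+\frac3{2d}\Big(1-\frac3{2d}\Big)\Big]=\Big(1-\frac2d\Big)\Big(1-\frac7{4d^2}\Big),$$
which suffices. Axis-aligned subspaces attain $p_H$. ∎

### A.5 Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* Let $\sigma\in\{\pm1\}^D$. If $\sigma\in U$, success requires $\max_{x\in\mathcal K}\langle\sigma,x\rangle\ge\lambda D$. By averaging, it suffices to bound the probability of this inequality for fixed $\mathcal K$ and uniformly random $\sigma$.

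(a) The maximum equals $\|S\sigma\|_1$. The condition $S^\top\mathcal Y\subseteq\mathcal X$ says that every column of $S$ has $\ell_1$ norm at most one. The extreme points of this set of matrices are the sparse embeddings, and $\mathbb E\|S\sigma\|_1$ is convex in $S$. By (2), $n\kappa_n\le\sqrt{2(n+1)/\pi}$. Maximizing over all bin sizes with sum $D$,
$$\mathbb E\|S\sigma\|_1\le\max\sum_b\sqrt{2(\beta_b+1)/\pi}\le\sqrt{2d(D+d)/\pi}=:\mu .$$
Flipping one entry of $\sigma$ changes the norm by at most $2$. So the probability is at most $\exp(-\varepsilon^2\mu^2/(2D))\le e^{-\varepsilon^2d/\pi}$.

(b) The maximum is at most $\sqrt D\,\|\Pi_V\sigma\|_2$, where $\Pi_V$ projects orthogonally onto $V$. Success thus requires $\|\Pi_V\sigma\|_2^2\ge(1+2\varepsilon)d$. This variable has mean $d$ and variance at most $2d$, and Chebyshev's inequality applies. ∎

*Proof of Corollary 1.* If $\theta>2/\pi$, Theorem 4(a) gives the limit $0$ for every sparse embedding.

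Let $\theta<2/\pi$. Given $j<d_e$ coordinates in different bins, the next one collides with probability $(1+o(1))j/d$, so $p_B\to e^{-\alpha/2}$. By (2) and Theorem 1(a), $p_\lambda=p_B-o(1)$. Finally, a fixed sparse embedding succeeds on at most a fraction $p_B$ of the axis-aligned subspaces [1, Corollary 2]. By averaging, every random sparse embedding has worst-case probability at most $p_B$. ∎
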